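# A One-Potential Analysis of the Robust Tensor Power Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust tensor power method is a standard algorithm for decomposing a noisy orthogonal tensor. We give a short, self-contained proof of the noise tolerance theorem of Wang and Anandkumar (2016). A single potential contracts at every iteration, from the random start down to the noise level. The theorem as printed omits a hypothesis of its own key lemma, and we show that it is false without it. With a hypothesis of that form restored, we obtain the stated accuracy, iteration count and restart count. We also cover the entire printed noise range, at the price of an exponential factor in the number of restarts, which we prove is necessary.

## 1 Introduction

Many latent variable models can be learned by decomposing a moment tensor into orthogonal rank-one components [1]. The tensor is estimated from data, so the decomposition has to tolerate noise. The robust tensor power method runs power iterations from several random starts, keeps the best endpoint, subtracts the corresponding component, and repeats.

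Wang and Anandkumar [9, Theorem 2.2] analyze this method under two noise conditions: a mild bound on the length of the noise vector, and a tighter bound on its coordinates along the signal. Their proof follows an angle, a dominance condition and a family of coordinate ratios through the iterations, with separate estimates for large and small angles.

In this paper we follow one number. Let $G$ be the gap between the two largest squared signal coordinates of the iterate. With equal eigenvalues and no noise, one iteration at least halves $1/G-1$. This inequality survives the noise, and it holds near a random start as well as near the solution. Unequal eigenvalues need no separate treatment, because only components whose eigenvalue is almost maximal can be selected.

The statement in [9] needs a correction when the dimension is much larger than the rank. Section 2 gives the counterexample and the corrected theorem. Appendix A contains the whole proof.

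### 1.1 Related work

**Robust tensor power method.** The algorithm and the induction over deflation rounds come from Anandkumar et al. [1]. The two noise conditions, and the idea of carrying a coordinatewise error bound through deflation, come from [9]. Our Lemma A.3 is a version of [1, Lemma B.5] and [9, Lemma C.3] with a direct proof. Deng, Song and Yin [5] extend the argument of [9] to higher orders and keep its three invariants.

**Perturbation of orthogonal tensors.** Mu, Hsu and Goldfarb [8] analyze deflation with exact rank-one approximations. They locate the maximizer from its objective value and then read its error from the eigenvector equation. Steps 2 and 4 of our proof adapt these two arguments. Auddy and Yuan give algorithm-independent bounds [2] and analyze power iteration from a warm start [3].

**Noisy power iterations.** Hardt and Price [6] analyze the noisy matrix power method through one contracting quantity, a tangent. Our potential plays the same role for tensors. Under Gaussian noise, randomly started tensor power iteration is known to meet a barrier near operator norm $d^{-1/2}$ [7, 10]. Our counterexample is an elementary deterministic instance of this barrier.

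### 1.2 Notation and Preliminaries

For a symmetric tensor $A\in\mathbb R^{d\times d\times d}$, let $A(x,y,z)$ be its trilinear form. The symbol $I$ marks a free argument, so $A(I,y,z)$ is a vector and $A(x,I,I)$ is a symmetric matrix. We write $\|\cdot\|$ for Euclidean and operator norms. Because the slices are symmetric,
$$\|A\|=\max_{\|y\|=1}\|A(y,I,I)\|=\max_{\|u\|=1}\|A(I,u,u)\|.$$

The input is
$$\widetilde T=T+\Delta,\qquad T=\sum_{j=1}^k\lambda_jv_j^{\otimes3},$$
where $\lambda_j>0$, the vectors $v_j\in\mathbb R^d$ are orthonormal, and $\Delta$ is a fixed symmetric tensor. The extreme values of the $\lambda_j$ are $\lambda_{\min}$ and $\lambda_{\max}$. For a unit vector $u$ we always write $x_j=\langle u,v_j\rangle$. Logarithms are natural, $[k]=\{1,\dots,k\}$, and a maximum over the empty set is $0$.

> **Algorithm 1** (Robust tensor power method, in the form given in [9]).
> Set $A=\widetilde T$. In each round $i=1,\dots,k$:
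> 1. Draw $L$ independent uniform unit vectors $u_0$.
> 2. From each, run $u_{t+1}=A(I,u_t,u_t)/\|A(I,u_t,u_t)\|$ for $t=0,\dots,R-1$.
> 3. Let $\hat v_i$ be an endpoint $u_R$ with the largest *score* $A(u_R,u_R,u_R)$, and let $\hat\lambda_i$ be that score.
> 4. Replace $A$ by $A-\hat\lambda_i\hat v_i^{\otimes3}$.

If a denominator vanishes, the run stays where it is. An *iterate* is any $u_t$, $0\le t\le R$, of any run in any round.

## 2 Simplified Noise Analysis for Tensor Power Method

We first recall the result under discussion.

**Statement 2.1** ([9, Theorem 2.2]). *There are absolute constants $C_0,\dots,C_3>0$ with the following property. Let $\epsilon\in(0,1/2)$, and suppose that for all iterates $u$ and all $j\in[k]$,*
$$\|\Delta(I,u,u)\|\le\epsilon\le \frac{C_1\lambda_{\min}}{\sqrt k},\qquad |\Delta(v_j,u,u)|\le\min\Big\{\frac{\epsilon}{\sqrt k},\frac{C_0\lambda_{\min}}{d}\Big\}.\tag{1}$$
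*If $R=\Omega(\log(\lambda_{\max}d/\epsilon))$ and $L=\Omega(k\log 2k)$, then with probability at least $0.9$ some permutation $\pi$ satisfies*
$$|\lambda_j-\hat\lambda_{\pi(j)}|\le C_2\epsilon,\qquad\|v_j-\hat v_{\pi(j)}\|\le C_3\epsilon/\lambda_j\qquad(j\in[k]).\tag{2}$$

The key lemma of [9], Lemma C.2, also assumes $\|\Delta(I,u,u)\|\le\lambda/(40\sqrt d)$, where $\lambda$ is the largest eigenvalue not yet recovered. This does not follow from (1), and some such condition is needed.

**Proposition 2.2** (Noise orthogonal to the signal can trap the method). *Let $k<d$, $\lambda_1=\dots=\lambda_k=1$ and $0<\epsilon\le1/\sqrt k$. There is a symmetric $\Delta$ with $\|\Delta\|\le\epsilon$ and $\Delta(v_j,I,I)=0$ for all $j$ such that, for every $R$ and $L$,*
$$\Pr\big[\|\hat v_1-v_j\|>1\text{ for all }j\big]\ge1-2kL\,e^{-d\epsilon^2/72}.$$

The proof is in Appendix B. Fixing $k$, $L$ and a small $\epsilon$, and letting $d\to\infty$, refutes Statement 2.1 as printed. Our main theorem gives the trade-off between noise and restarts through a parameter $m$.

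**Theorem 2.3** (Noise tolerance of the robust tensor power method). *There are absolute constants $c,C>0$ with the following property. Let $m\in[k,d]$ and*
$$0<\epsilon\le\frac{c\lambda_{\min}}{\sqrt m},\qquad R\ge C\log\frac{\lambda_{\max}d}{\epsilon},\qquad L\ge10\,e^{d/m}\,k\log(30k^2).$$
*Then the following implication holds with probability at least $0.9$. If all iterates $u$ satisfy*
$$\|\Delta(I,u,u)\|\le\epsilon,\qquad|\Delta(v_j,u,u)|\le\frac{c^2\lambda_{\min}}{m}\quad(j\in[k]),\tag{3}$$
*then (2) holds with $C_2=2$ and $C_3=4$.*

We state an implication because the iterates are random. As in [9], nothing is assumed about the noise at points that the algorithm does not visit.

**Corollary 2.4** (Statement 2.1, corrected). *Take $C_0=c^2$, $C_1=c$, $C_2=2$, $C_3=4$ and $R\ge2C\log(\lambda_{\max}d/\epsilon)$. With probability at least $0.9$, (1) implies (2) in each of the following cases.*

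1. *The bound $\|\Delta(I,u,u)\|\le c\lambda_{\min}/\sqrt d$ is added to (1), and $L\ge30k\log(30k^2)$.*
2. *Nothing is added to (1), and $L\ge30k\log(30k^2)\exp\big(d\epsilon^2/(c\lambda_{\min})^2\big)$.*

*Proof.* In case 1, apply Theorem 2.3 with $m=d$ and with $\epsilon$ replaced by $\min\{\epsilon,c\lambda_{\min}/\sqrt d\}$, which is at least $\epsilon/\sqrt d$. In case 2, take $m=\min\{d,(c\lambda_{\min}/\epsilon)^2\}$. ∎

**Implications.** The three noise scenarios discussed in [9] now stand as follows.

1. *Arbitrary noise.* A norm of at most $c^2\lambda_{\min}/d$ is tolerated with $O(k\log 2k)$ restarts.
2. *Round noise*, whose signal coordinates are $O(1/\sqrt d)$ times its length. A small multiple of $\lambda_{\min}/\sqrt d$ is tolerated with $O(k\log2k)$ restarts. This is the principal improvement claimed in [9].
3. *Noise weakly correlated with the signal.* A small multiple of $\lambda_{\min}/\sqrt k$ is tolerated with $e^{O(d/k)}k\log2k$ restarts. Thus Statement 2.1 holds as printed when $d=O(k)$. In general, Proposition 2.2 shows that $\Omega(e^{\Omega(d/k)}/k)$ restarts can be necessary.

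**Comparison with earlier proofs.** The argument is simpler than those of [9, 5] in three places.

- *Initialization.* One change of variables replaces four lemmas on Gaussian concentration and maxima. We ask only for an additive lead over the other coordinates, where [9] asks for a lead by a factor of two.
- *Iteration.* One scalar recursion replaces three invariants and the case distinction on the angle.
- *Deflation.* One identity gives both required bounds. In [9], one of them is imported from [1].

We also supply a step that [9] passes over. The run with the best score need not be a well-initialized run, so its accuracy requires proof. The algorithms in [1, 5] iterate further after the selection. Algorithm 1 does not, and Steps 2 and 3 below handle it as it stands.

## 3 Conclusion

The gap between squared coordinates gives a short analysis of the robust tensor power method. It recovers the guarantee of [9] in corrected form, with a restart count whose exponential dependence on the noise cannot be removed. Like Statement 2.1, our theorem concerns one fixed noise tensor. We do not revisit the streaming and private algorithms of [9], which redraw the noise at each iteration.

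## Appendix A: Proof of Theorem 2.3

### A.1 Three lemmas and the main argument

Assume $c\le1/4$, and put
$$\delta=c/\sqrt m,\qquad\eta=\delta^2\lambda_{\min}.$$
The two bounds in (3) are then $\epsilon\le\delta\lambda_{\min}$ and $\eta$. We state three lemmas here and prove them in Section A.2. The first describes a random start.

**Lemma A.1** (Initialization). *Fix $j\in[k]$ and a symmetric matrix $M$. For a uniform unit vector $u$, each of the following events has probability at least $e^{-d/m}/(10k)$:*
$$\text{(a)}\quad x_j^2-\max_{l\in[k]\setminus\{j\}}x_l^2\ge\frac1{11m};\qquad\qquad\text{(b)}\quad|u^\top Mu|\ge\frac{\|M\|}{22m}.$$

The second is the contraction of the potential.

**Lemma A.2** (One iteration). *Let $j\in U\subseteq[k]$ and $\zeta>0$. Suppose that $\lambda_l\le1$ for $l\in U$ and that $\lambda_j\ge1-\zeta$. For a unit vector $u$, define*
$$G(u)=x_j^2-\max_{l\in U\setminus\{j\}}x_l^2,\qquad\Psi(u)=\frac1{G(u)}-1 .$$
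*Let $y=\sum_{l\in U}\lambda_lx_l^2v_l+e$, where $\|e\|^2\le\zeta$ and $|\langle e,v_l\rangle|\le\zeta$ for $l\in U$. If $G(u)\ge100\zeta$, then $u'=y/\|y\|$ satisfies $\langle u',v_j\rangle>0$, $G(u')>0$ and*
$$\Psi(u')\le\tfrac23\Psi(u)+8\zeta .$$

The third controls deflation. We measure the error of an estimate $(\hat\lambda,\hat v)$ of $(\lambda,v)$ by the single vector $p=\lambda v-\hat\lambda\hat v$. For $\lambda,\hat\lambda>0$ and unit vectors $v,\hat v$, the triangle inequality gives
$$|\lambda-\hat\lambda|\le\|p\|,\qquad\lambda\|v-\hat v\|\le2\|p\|.\tag{4}$$

**Lemma A.3** (Deflation). *Partition $[k]$ into $S$ and $U$. For $i\in S$, let $\hat\lambda_i>0$, let $\hat v_i$ be a unit vector, and suppose that $p_i=\lambda_iv_i-\hat\lambda_i\hat v_i$ satisfies*
$$\|p_i\|\le2\epsilon,\qquad|\langle p_i,v_l\rangle|\le2\eta\quad(l\in U).\tag{5}$$
*Let $D=\sum_{i\in S}(\lambda_iv_i^{\otimes3}-\hat\lambda_i\hat v_i^{\otimes3})$. For a unit vector $u$, put $\sigma=4c+(\sum_{i\in S}x_i^2)^{1/2}\le2$. Then*
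$$\|D(I,u,u)\|\le12\sigma\epsilon,\qquad|D(v_l,u,u)|\le4\sigma\eta\quad(l\in U).$$

**Proof of Theorem 2.3.** Throughout, $c$ is sufficiently small and $C$ is sufficiently large. The constants in $O(\cdot)$ are absolute and do not depend on $c$ or $C$.

*The random event.* We ask two things of the starts.

- In every round and for every $j$, some start satisfies Lemma A.1(a). Call its run the *$j$-run* of that round.
- For each of $k+1$ fixed matrices, some start of the first round satisfies Lemma A.1(b). The matrices are $\Delta(v_j,I,I)$ for $j\in[k]$, and one slice $\Delta(y,I,I)$, $\|y\|=1$, of norm $\|\Delta\|$.

These are at most $3k^2$ requirements. Each fails with probability at most $\exp(-Le^{-d/m}/(10k))\le1/(30k^2)$, so all hold with probability at least $0.9$. Assume from now on that they hold and that (3) holds. The rest is deterministic. The second item and (3) give
$$\|\Delta(v_j,I,I)\|\le22m\eta=22c^2\lambda_{\min},\qquad\delta\|\Delta\|\le22m\delta\epsilon\le22c^2\lambda_{\min}.\tag{6}$$

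*The induction.* Suppose that the outputs so far can be labeled by a set $S\subsetneq[k]$ so that the hypotheses of Lemma A.3 hold with $U=[k]\setminus S$. This is vacuous in the first round. We show that the next round extends the labeling to one more index. After $k$ rounds, (4) and (5) give the theorem.

Rescale so that $\max_{l\in U}\lambda_l=1$. This does not change the iterates. Now $\lambda_{\min}\le1\le\lambda_{\max}$, so
$$\epsilon\le\delta\le c,\qquad\delta\epsilon\le\eta\le\delta^2,\qquad R\ge C\log(d/\epsilon).$$
The current tensor is $A=\sum_{l\in U}\lambda_lv_l^{\otimes3}+E$, where $E=\Delta+D$. Lemma A.3 gives $\|D\|\le24\delta$. Together with (3), it also shows that every iterate $u$ satisfies
$$\|E(I,u,u)\|\le25\delta,\qquad|E(v_l,u,u)|\le9\delta^2\quad(l\in U).\tag{7}$$

*Step 1: a well-initialized run converges.* Let $K\ge625$ be an absolute constant, and let $j\in U$ satisfy $\lambda_j\ge1-K\delta^2$. Write $w_0,\dots,w_R$ for the $j$-run, and let $w_{R+1}$ be one further update, used only in the analysis.

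We apply Lemma A.2 with $\zeta=K\delta^2$. Its noise conditions follow from (7), and $100\zeta\le1/(11m)$ because $c$ is small. Initially $0\le\Psi(w_0)\le11m-1$. This bound implies $G\ge100\zeta$ and is preserved by the lemma. Hence
$$\Psi(w_t)\le11m(2/3)^t+24\zeta\qquad(0\le t\le R+1).$$
For $t\ge R/2$, the first term is at most $\epsilon^2\le\zeta$. A unit vector $u$ with $x_j>0$ and $G(u)>0$ has $\|u-v_j\|^2=2(1-x_j)\le2(1-G(u))\le2\Psi(u)$. Therefore
$$\|w_t-v_j\|^2\le50K\delta^2\qquad(R/2\le t\le R+1).\tag{8}$$

*Step 2: the selected endpoint is near a component.* For any iterate $u$ and any $j\in U$, write $E(u,u,u)=E(v_j,u,u)+E(u-v_j,u,u)$. By (7),
$$A(u,u,u)=\sum_{l\in U}\lambda_lx_l^3+O\big(\delta^2+\delta\|u-v_j\|\big).\tag{9}$$
Apply Step 1 with $K=625$ to an index whose eigenvalue is $1$. By (8) and (9), that run scores $1-O(\delta^2)$.

From now on, $u$ is the selected endpoint and $\hat\lambda$ is its score, so $\hat\lambda\ge1-O(\delta^2)$. Let $j\in U$ maximize $\lambda_jx_j$, and put $\rho=\|u-v_j\|$. The sum in (9) is at least $1-O(\delta)>0$. Hence $x_j>0$, and that sum is at most $\lambda_jx_j$. Since $1-x_j=\rho^2/2$,
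$$\max\{\rho^2/2,\;1-\lambda_j\}\le1-\lambda_jx_j\le O(\delta^2+\delta\rho).$$
Thus $\rho=O(\delta)$ and $\lambda_j\ge1-O(\delta^2)$.

So Step 1 applies to this $j$, with a larger absolute constant $K$. Let $(w_t)$ be the $j$-run. A ball $B\subset\mathbb R^d$ with center $v_j$ and radius $O(\delta)$ then contains $u$ and all $w_t$ with $R/2\le t\le R+1$.

*Step 3: the selected endpoint is almost an eigenvector.* Let $h=y-y'$ be a difference of two unit vectors in $B$, and let $z\in B$. We claim that
$$\|A(I,z,h)\|\le\|h\|/8.\tag{10}$$
Indeed,
$$A(I,z,h)=\lambda_j\langle v_j,h\rangle v_j+E(I,v_j,h)+A(I,z-v_j,h).$$
The first term has norm $O(\delta)\|h\|$, because $h$ is orthogonal to $(y+y')/2\in B$. By (6) and $\|D\|\le24\delta$, both $\|E(v_j,I,I)\|$ and $\delta\|A\|$ are $O(c)$. The other two terms therefore have norm $O(c)\|h\|$, which proves (10).

For $R/2\le t\le R$, the normalizer $N_t=\|A(I,w_t,w_t)\|$ equals $1+O(\delta)$ by (7) and (8), so it lies in $[1/2,2]$. Normalization is $2$-Lipschitz on vectors of norm at least $1/2$. Also, by (10),
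$$\|A(I,y,y)-A(I,y',y')\|=2\big\|A\big(I,\tfrac{y+y'}2,h\big)\big\|\le\|h\|/4.\tag{11}$$
So the step lengths of $(w_t)$ at least halve at each iteration after time $R/2$. For large $C$ this gives $\|w_{R+1}-w_R\|\le\epsilon^3$.

Now take $h=u-w_R$. The score of $u$ is at least that of $w_R$. Moreover, $A(I,w_R,w_R)=N_Rw_{R+1}$ and $\langle h,w_R\rangle=-\|h\|^2/2$. Expanding the cubic and using (10),
$$\begin{aligned}0&\le\tfrac13\big[A(u,u,u)-A(w_R,w_R,w_R)\big]\\&=A(h,w_R,w_R)+A(h,w_R+h/3,h)\\&\le N_R\big(\epsilon^3\|h\|-\|h\|^2/2\big)+\|h\|^2/8 .\end{aligned}$$
Since $N_R\ge1/2$, we get $\|h\|\le4\epsilon^3$. Then (11) gives
$$\|A(I,u,u)-N_Ru\|\le\|h\|/4+N_R\|w_{R+1}-u\|\le11\epsilon^3.$$
The multiple of $u$ closest to $A(I,u,u)$ is $\hat\lambda u$. Hence
$$\hat\lambda u=A(I,u,u)+r,\qquad\|r\|\le11\epsilon^3=O(c)\min\{\epsilon,\eta\}.\tag{12}$$

*Step 4: the errors do not grow.* By (12), the vector $p=\lambda_jv_j-\hat\lambda u$ equals
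$$\lambda_j(1-x_j^2)v_j-\sum_{l\in U\setminus\{j\}}\lambda_lx_l^2v_l-\Delta(I,u,u)-D(I,u,u)-r .$$
Each of the first two terms has norm at most $1-x_j^2\le\rho^2$. Since $j\notin S$, Lemma A.3 applies at $u$ with $\sigma\le4c+\rho=O(c)$. Using (3), we obtain
$$\|p\|\le2\rho^2+(1+O(c))\epsilon,\qquad|\langle p,v_l\rangle|\le x_l^2+(1+O(c))\eta\quad(l\in U\setminus\{j\}).$$

The quadratic terms can be absorbed on the left. We have $\lambda_j,\hat\lambda\ge1/2$ and $|x_l|\le\rho=O(c)$. So (4) gives $\rho^2=O(c)\|p\|$, and the identity $|\langle p,v_l\rangle|=\hat\lambda|x_l|$ gives $x_l^2=O(c)|\langle p,v_l\rangle|$. Therefore $\|p\|\le2\epsilon$ and $|\langle p,v_l\rangle|\le2\eta$ for $l\in U\setminus\{j\}$.

Label the new output by $j$. The earlier outputs still satisfy (5), because $U$ only shrinks. This completes the induction. ∎

### A.2 Proof of technical lemmas

**Proof of Lemma A.1.** Write $u=g/\|g\|$, where $g$ is a standard Gaussian vector, in an orthonormal basis to be chosen. Put $s=d/m\le d$ and
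$$W=\{g:\ g_1^2\ge1,\ \|g\|^2\le10d\}.$$
Since $\Pr[g_1^2\ge1]>0.3$, Markov's inequality gives $\Pr[W]\ge0.2$.

Let $\phi$ add $s$ to $g_1^2$, keeping the sign of $g_1$ and all other coordinates. On $W$, this map is injective, multiplies the Gaussian density by $e^{-s/2}$, and has Jacobian at least $(1+s)^{-1/2}\ge e^{-s/2}$. Thus
$$\Pr[\phi(W')]\ge e^{-s}\Pr[W']\quad\text{for measurable }W'\subseteq W.$$
All vectors in $W\cup\phi(W)$ have squared norm at most $11d$.

(a) Begin the basis with $v_j$, followed by the other $v_l$. Let $W'$ be the part of $W$ where $g_1^2=\max_{l\le k}g_l^2$. The $k$ copies of $W'$ obtained by swapping coordinate $1$ with a coordinate $l\le k$ cover $W$, so $\Pr[W']\ge0.2/k$. On $\phi(W')$, the gap in (a) is at least $s/(11d)=1/(11m)$.

(b) Use an eigenbasis of $M$ whose first eigenvalue is $\pm\|M\|$. Then $\phi$ changes $g^\top Mg$ by $\pm s\|M\|$. So for each $g\in W$, either $g$ or $\phi(g)$ lies in the event $F$ described in (b). It follows that $0.2\le(1+e^s)\Pr[F]$, and $\Pr[F]\ge e^{-s}/10$. ∎

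**Proof of Lemma A.2.** Write $G=G(u)=a-b$, where $a=x_j^2$ and $b=\max_{l\in U\setminus\{j\}}x_l^2$. We have $\langle y,v_j\rangle\ge a-2\zeta>0$, and $|\langle y,v_l\rangle|\le b+2\zeta$ for the other $l\in U$. Hence
$$\|y\|^2G(u')\ge(a-2\zeta)^2-(b+2\zeta)^2=(a+b)(G-4\zeta)>0.$$
On the other hand,
$$\|y\|^2\le\sum_{l\in U}x_l^4+3\zeta\le a^2+b(1-a)+3\zeta\le(a+b)\Big(\frac{1+G}2+\frac{3\zeta}G\Big).$$
The last step uses $a+b\ge G$ and the identity
$$(a+b)(1+G)-2\big(a^2+b(1-a)\big)=G(1-G)\ge0.$$
Divide the two estimates and subtract $1$. Since $100\zeta\le G\le1$,
$$\Psi(u')\le\frac{(1-G)/2+7\zeta/G}{G-4\zeta}\le\frac{\Psi(u)/2+7\zeta/G^2}{0.96}.$$
Finally, $\zeta/G^2=\zeta+(\zeta+\zeta/G)\Psi(u)\le\zeta+0.02\,\Psi(u)$. So
$$\Psi(u')\le\frac{0.64\,\Psi(u)+7\zeta}{0.96}\le\tfrac23\Psi(u)+8\zeta.\qquad∎$$

**Proof of Lemma A.3.** Put $\hat x_i=\langle u,\hat v_i\rangle$. By (4), $|x_i-\hat x_i|\le4\epsilon/\lambda_i\le4c/\sqrt k$. So both $(x_i)_{i\in S}$ and $(\hat x_i)_{i\in S}$ have norm at most $\sigma$. Now
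$$D(I,u,u)=\sum_{i\in S}\lambda_i(x_i-\hat x_i)(x_i+\hat x_i)\,v_i+\sum_{i\in S}\hat x_i^2\,p_i .$$
By orthonormality, the first sum has norm at most $4\epsilon\cdot2\sigma$ and is orthogonal to every $v_l$ with $l\in U$. By (5), the second sum has norm at most $2\epsilon\sigma^2$, and its inner product with such a $v_l$ is at most $2\eta\sigma^2$ in absolute value. Both claims follow from $\sigma\le2$. ∎

## Appendix B: Proof of Proposition 2.2

We modify the adversarial tensor used in the simulations of [9] so that it acts outside the signal space. Let $P$ be the orthogonal projection onto $\{v_1,\dots,v_k\}^\perp$, and let $w$ be a unit vector in its range. Let $\Delta$ be the symmetric tensor with $\Delta(u,u,u)=\epsilon\langle w,u\rangle\|Pu\|^2$. Then $\Delta(v_j,I,I)=0$ for all $j$, and
$$\Delta(I,u,u)=\frac\epsilon3\big(\|Pu\|^2w+2\langle w,u\rangle Pu\big),\qquad\|\Delta(I,u,u)\|^2=\frac{\epsilon^2}9\big(\|Pu\|^4+8\langle w,u\rangle^2\|Pu\|^2\big).$$
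For unit $u$, this gives $\epsilon\|Pu\|^2/3\le\|\Delta(I,u,u)\|\le\epsilon$.

Let $Q$ be the set of unit vectors with $|x_j|\le\epsilon/6$ for all $j$. If $u\in Q$, then $\|Pu\|^2\ge1-k\epsilon^2/36\ge1/2$. The vectors $T(I,u,u)$ and $\Delta(I,u,u)$ are orthogonal, so $\|\widetilde T(I,u,u)\|\ge\epsilon/6$. The next iterate therefore has $j$th signal coordinate between $0$ and $x_j^2/(\epsilon/6)\le\epsilon/6$. Thus a run of the first round that starts in $Q$ stays in $Q$.

For a uniform unit vector, the spherical cap bound [4, Lemma 2.2] states that $\Pr[x_j\ge s]\le e^{-ds^2/2}$ for $0\le s<1$. So all $L$ starts lie in $Q$ with probability at least $1-2kLe^{-d\epsilon^2/72}$. In that case $\hat v_1\in Q$, and $\|\hat v_1-v_j\|^2\ge2-\epsilon/3>1$ for every $j$. ∎
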